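\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\tb}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\bZ}{\bar{\boldsymbol{Z}}}
\newcommand{\tZ}{\widetilde{\boldsymbol{Z}}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\bS}{\boldsymbol{S}}
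\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Null Distribution of the Linear Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for the coefficients of the linear support vector machine (SVM) rest on a Bahadur representation that requires a nonzero population slope. This excludes the most basic null hypothesis, that the features are unrelated to the label. This paper describes the SVM under that hypothesis, and under any vanishing mean shift, for symmetric log-concave features in every dimension $p=o(n)$. The fitted slope is either exactly zero or an approximate normal vector to a level set of the Cram\'er transform of the features. For independent coordinates this yields a nonlinear Bahadur representation and the null distribution. With unbounded features and random labels, the slope is exactly zero when $p\ll\log n$ and has a non-universal law when $p\asymp\log n$. For larger $p$, its coordinates are asymptotically normal at the rate $\sqrt{p\log(n/p)}$ instead of $\sqrt n$. With features supported on $[-b,b]$, the SVM selects a single feature until $p$ passes the sharp threshold $2b^{-2}\log n\log\log n$. In the Gaussian model, we further show that the interval based on the multi-round distributed linear-type (MDL) estimator has null coverage tending to zero, and that the minimax risk for the population slope is $(1+o(1))/\sqrt{\log(n/p)}$.
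\end{abstract}

\section{Introduction}\label{sec:intro}

The linear support vector machine (SVM) of \citet{cortes} is used for inference as well as for prediction. \citet{koo} proved that its coefficients are asymptotically normal at the rate $\sqrt n$. \citet{wang} treated a growing dimension $p$ and data spread over many machines. Their multi-round distributed linear-type (MDL) estimator attains the efficiency of the pooled SVM in a few rounds and comes with a plug-in confidence interval.

A principal use of such an interval is to decide whether a feature is related to the label. However, the theory assumes that some feature already is: a coordinate of the population slope must be bounded away from zero, and the population Hessian must be well conditioned. If the labels are fair coin flips independent of the features, the slope is zero and the Hessian at the origin vanishes. In this paper we ask what the SVM and the MDL estimator do when they are given pure noise.

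For a loss with positive curvature at zero, such as the logistic loss, the answer is classical: the fitted slope is essentially a multiple of the score and has norm of order $\sqrt{p/n}$. The hinge loss is linear near zero, and there is a hint in \citet{wang} that it behaves differently. Their Claim 5.1 computes the population slope for Gaussian classes with means $\pm\bmu$. As $\bmu\to\zero$, the norm of that slope decays only like $\{2\log(1/\|\bmu\|_2)\}^{-1/2}$.

Our answer has three parts.
\begin{enumerate}
\item \emph{A nonlinear Bahadur representation.} Suppose the features have i.i.d.\ symmetric log-concave coordinates whose Cram\'er transform $I$ satisfies a growth condition, and put $g_j=n^{-1/2}\sum_iy_iX_{ij}$. Unless the class imbalance is large enough to make the slope exactly zero,
\begin{equation}\label{eq:intro}
\widehat\beta_j=\frac{I'(sg_j)}{\sum_{k=1}^p sg_kI'(sg_k)}\,\{1+\op(1)\},
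\qquad\text{where}\quad \sum_{k=1}^pI(sg_k)=\frac12\log\frac np .
\end{equation}
This holds for all $1\le p=o(n)$. It follows from a geometric description that needs no independence and allows a weak signal.

\item \emph{The null distribution.} There is a transition at $p\asymp\log n$ for unbounded features, and at $p\sim2b^{-2}\log n\log\log n$ for features supported on $[-b,b]$. Below the transition, the SVM uses no feature in the first case and essentially one feature in the second. Above it,
\[
\sqrt{p\log(n/p)}\;\widehat\beta_j\ \to\ \mathcal N(0,1)
\]
in both cases. The slope then has norm about $1/\sqrt{\log(n/p)}$.

\item \emph{Consequences for inference.} With $N$ machines, Gaussian noise and at most $(\frac12-\epsilon)\log N$ rounds, the MDL estimator is asymptotically orthogonal to the pooled SVM. Its interval declares any given feature significant with probability tending to one. Moreover, no estimator of the population slope converges faster than $1/\sqrt{\log(n/p)}$ uniformly over the Gaussian model.
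\end{enumerate}
These results lie outside the assumptions of \citet{wang} and do not contradict their theorems.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} sets up the problem and introduces the convex program that replaces the usual quadratic approximation. Section \ref{sec:theory} states the results, Section \ref{sec:ex} works out three examples, and Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{app}.

\section{Related Works}\label{sec:related}

The limit theorems for SVM coefficients in \citet{koo}, \citet{rocha} and \citet{wang} all require a nonzero population slope. It is known that the slope can vanish. \citet{rifkin} characterized the finite data sets on which it does, and \citet{chang} showed that severe class imbalance can destroy slope consistency in binary choice models. We are not aware of a limit distribution at zero slope for any $p=o(n)$.

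A second line of work takes $p$ proportional to $n$, with Gaussian features \citep{huang,kammoun}. The closest paper to ours is \citet{liu}, who derived equations for the SVM without intercept under the global null by a heuristic leave-one-out calculation, and expected them to hold for other i.i.d.\ features. Formally letting $p/n\to0$ in the unpenalized equations gives the norm $1/\sqrt{\log(n/p)}$. We prove that this norm is correct, with an intercept and for non-Gaussian features, and we locate the dimension below which such universality fails.

Our proofs use ideas from convex geometry. The description of the SVM by reduced convex hulls \citep{bennett} suggests that trimmed regions of the sample are the relevant objects. Approximating such regions by level sets of the Cram\'er transform goes back to \citet{dyer}. Lemma \ref{lem:tail} is a version of the comparison between half-space depth and the Cram\'er transform due to \citet{brazitikos}, and we include a short proof. The norm $\sigma$ in \eqref{eq:sigma} is the entropic value-at-risk of \citet{ahmadi}. A gradient of the Cram\'er transform also describes infinitely imbalanced logistic regression \citep{owen}. There it comes from the exponential tail of the loss, whereas here it comes from large deviations of the features.

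\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

We observe labels $y_i\in\{-1,1\}$ and features
\begin{equation}\label{eq:model}
\X_i=y_i(\bmu+\bxi_i)\in\R^p,\qquad i=1,\dots,n,
\end{equation}
where the $\bxi_i$ are i.i.d., symmetric about the origin and independent of the labels. The two classes are thus translates of one distribution by $\pm\bmu$. Gaussian $\bxi_i$ give the simulation model of \citet{wang}, and $\bmu=\zero$ is pure noise. We call the labels \emph{fair} if they are i.i.d.\ uniform on $\{-1,1\}$.

For $\tb=(\beta_0,\be)\in\R^{p+1}$, the SVM objective is
\[
f_{\lambda,n}(\tb)=\frac1n\sum_{i=1}^n\{1-y_i(\beta_0+\X_i^\T\be)\}_++\frac\lambda2\|\be\|_2^2 .
\]
Let $(\widehat\beta_0,\hb)$ be the minimizer of smallest Euclidean norm. This choice is equivariant under orthogonal transformations of the features. Put $\Z_i=y_i\X_i=\bmu+\bxi_i$ and $\tZ_i=(y_i,\Z_i)$. Let $\bar y$ and $\bZ$ be the sample means of $y_i$ and $\Z_i$, and define
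\[
\g=\sqrt n\,\bZ,\qquad \delta=\Big(\|\bmu\|_2^2+\frac pn\Big)^{1/2},\qquad \ell=\log\frac1\delta,\qquad \eta=\frac{7\log\ell}{\ell}.
\]
Under pure noise $2\ell=\log(n/p)$. Limits are taken as $n\to\infty$, with $p$, $\bmu$ and $\lambda$ depending on $n$. Positive constants $c,C$ do not depend on $n$ and may change between lines. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and $\|\cdot\|$ for the spectral norm.

\subsection{A Limiting Program for SVM}

The identity $(1-t)_+=1-t+(t-1)_+$ gives
\begin{equation}\label{eq:F}
F(\tb):=f_{\lambda,n}(\tb)-1=-\bar y\beta_0-\bZ^\T\be+T_n(\tb)+\frac\lambda2\|\be\|_2^2,
\qquad T_n(\tb)=\frac1n\sum_{i=1}^n(\tZ_i^\T\tb-1)_+ .
\end{equation}
The vector $\bZ$ has norm of order $\delta$, and $T_n$ involves only the points beyond the margin. We therefore expect the slope to grow until a fraction of about $\delta=e^{-\ell}$ of the sample lies beyond the margin. To describe such rare events, let
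\[
\Lambda(\bth)=\log\E e^{\bth^\T\bxi_1},\qquad
\Lambda^*(\x)=\sup_{\bth}\{\bth^\T\x-\Lambda(\bth)\},\qquad
\K=\{\x:\Lambda^*(\x)\le\ell\},
\]
and
\begin{equation}\label{eq:sigma}
\sigma(\be)=\inf_{a>0}\frac{\Lambda(a\be)+\ell}{a}.
\end{equation}
The function $\sigma$ is convex, even and positively homogeneous, and under our conditions it is a norm (Lemma \ref{lem:tail}). By definition $\K=\{\x:\x^\T\be\le\sigma(\be)\text{ for all }\be\}$, so $\sigma$ is the support function of $\K$. Let $\|\cdot\|_\K$ be the dual norm, whose unit ball is $\K$. From now on,
\begin{equation}\label{eq:x}
\rho=\|\bZ\|_\K,\qquad s=1/\|\g\|_\K,\qquad \x=\bZ/\rho=s\g .
\end{equation}
Thus $\x$ is the point where the ray through $\bZ$ leaves $\K$.

We will show that $T_n$ acts as a hard constraint, so that the SVM approximately solves
\begin{equation}\label{eq:program}
\text{maximize }\ \bar y\beta_0+\bZ^\T\be\qquad\text{subject to}\quad|\beta_0|+\sigma(\be)\le1 .
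\end{equation}
If $|\bar y|>\rho$, the solution of \eqref{eq:program} has zero slope. If $|\bar y|<\rho$, it has zero intercept and its slope is normal to $\K$ at $\x$.

\subsection{The MDL Estimator}

We recall the procedure of \citet{wang} with $\lambda=0$. The data are split into $N$ batches of size $m=n/N$, and $\tb^{(0)}$ is the SVM of the first batch. Fix a function $H$ with a bounded second derivative that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. With $e_i=1-\tZ_i^\T\tb$, put
\[
\D_{n,h}(\tb)=\frac1{nh}\sum_{i=1}^n\tZ_i\tZ_i^\T H'\Big(\frac{e_i}h\Big),\qquad
\bU_{n,h}(\tb)=\frac1n\sum_{i=1}^n\tZ_i\Big\{H\Big(\frac{e_i}h\Big)+\frac{e_i}hH'\Big(\frac{e_i}h\Big)\Big\}.
\]
Their linear-type update can be rearranged as
\begin{equation}\label{eq:mdl}
\tb^{(k)}=\tb^{(k-1)}+\D_{n,h_k}(\tb^{(k-1)})^{-1}\bU_{n,h_k}(\tb^{(k-1)}),\qquad k=1,\dots,q .
\end{equation}
They take $h_k=\max\{\sqrt{p/n},(p/m)^{2^{k-2}}\}$, and a bounded $q$ suffices in their theory when $n$ is polynomial in $m/p$. For a unit vector $\bv\in\R^p$ and $\tilde\bv=(0,\bv)$, their interval of level $1-\alpha$ is
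\begin{equation}\label{eq:ci}
\bv^\T\be^{(q)}\pm n^{-1/2}z_{\alpha/2}\big(\tilde\bv^\T\widehat\D^{-1}\widehat\bG\widehat\D^{-1}\tilde\bv\big)^{1/2}.
\end{equation}
Here $\bar\Phi(z_{\alpha/2})=\alpha/2$ and $\widehat\D=\D_{n,h_q}(\tb^{(q-1)})$, and $\widehat\bG=n^{-1}\sum_i\tZ_i\tZ_i^\T\mathbf 1\{e_i\ge0\}$ is evaluated at $\tb^{(q)}$.

\section{Theoretical Results}\label{sec:theory}

We use the following conditions.
\begin{enumerate}
\item[(A1)] $\bxi_1$ has an even log-concave density and identity covariance.
\item[(A2)] $\delta\to0$ and $0\le\lambda\le\delta\ell^{-3}$. For some $c_0>0$, each class has at least $c_0n$ members with probability tending to one.
\item[(A3)] $\bmu=\zero$, and the coordinates of $\bxi_1$ are i.i.d.\ copies of a variable $\xi$ whose law does not depend on $n$. We write $\psi(\theta)=\log\E e^{\theta\xi}$ and $I(z)=\sup_\theta\{\theta z-\psi(\theta)\}$.
\item[(A4)] $\xi$ is unbounded, and $zI''(z)\le C_0I'(z)$ for all $z>0$ and some constant $C_0$.
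\item[(A5)] $\xi$ has support $[-b,b]$, and $\PP(\xi\ge b-u)\ge cu^{C}$ for $0<u\le b$ and some $c,C>0$.
\end{enumerate}
When $\lambda=0$, the covariance in (A1) is only a normalization, because the set of minimizers is linearly equivariant. Condition (A2) permits every $p=o(n)$, and includes both $\lambda=0$ and the common choice $\lambda\asymp1/n$. Under (A1) and (A3) the domain of $\psi$ is open. Hence $I$ is even, smooth and strictly convex on the interior of the support of $\xi$, with $I(0)=0$ and $I''(0)=1$. Conditions (A4) and (A5) are alternatives. The first holds for the normal, Laplace and logistic laws (Claim \ref{claim:ex}), and the second for the uniform law.

The first result shows that $T_n$ passes from negligible to dominant, relative to $\rho$, within a shell of relative width $O(\eta)$.

\begin{proposition}\label{prop:wall}
Under (A1) and (A2), the following hold simultaneously with probability tending to one.
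\begin{enumerate}
\item[(a)] $\delta\ell^{-2}\le\rho\le\delta\ell$.
\item[(b)] $T_n(0,\be)\le\delta\ell^{-4}$ for every $\be$ with $\sigma(\be)\le1-\eta$.
\item[(c)] For every $\be$, each class has at least $n\delta\ell^4$ members with $\Z_i^\T\be\ge(1-\eta)\sigma(\be)$.
\end{enumerate}
\end{proposition}

This justifies the program \eqref{eq:program}. The coordinates of the features may be dependent here.

\begin{theorem}[Geometry of the solution]\label{thm:geo}
Assume (A1) and (A2), and fix $\epsilon\in(0,1)$. There is a constant $C$ such that the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] If $|\bar y|\ge(1+\epsilon)\rho$, then $(\sgn\bar y,\zero)$ is the only minimizer of $f_{\lambda,n}$.
\item[(ii)] If $|\bar y|\le(1-\epsilon)\rho$, then $|\min F+\rho|\le2\eta\rho$, and every minimizer satisfies
\begin{equation}\label{eq:normal}
|\widehat\beta_0|\le C\eta,\qquad 1-C\eta\le\x^\T\hb\le\sigma(\hb)\le1+C\eta .
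\end{equation}
\end{enumerate}
\end{theorem}

Under (A3) and (A4), the number $s$ in \eqref{eq:x} solves $\sum_kI(sg_k)=\ell$, and the normal to $\K$ at $\x$ has coordinates $I'(x_j)$. The next theorem turns \eqref{eq:normal} into an expansion of each coefficient.

\begin{theorem}[Nonlinear Bahadur representation]\label{thm:bahadur}
Assume (A1)--(A4), and fix $\epsilon\in(0,1)$ and an index $j$. On the event $|\bar y|\le(1-\epsilon)\rho$,
\[
\widehat\beta_j=\frac{I'(sg_j)}{\sum_{k=1}^psg_kI'(sg_k)}\left\{1+\Op\left(\sqrt{\frac{\log\log(n/p)}{\log(n/p)}}\right)\right\}.
\]
\end{theorem}

The event in Theorem \ref{thm:bahadur} always occurs when the two classes have equal size. For fair labels its probability depends on the dimension.

\begin{theorem}[Null distribution]\label{thm:null}
Assume (A1)--(A3) and fair labels. Let $G$ and $G_0$ be independent standard normal variables.
\begin{enumerate}
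\item[(a)] If (A4) holds and $p/\log n\to0$, then $\PP(\hb=\zero)\to1$.
\item[(b)] If (A4) holds and $p/\log n\to\kappa\in(0,\infty)$, define $s_\kappa>0$ by $\E I(s_\kappa G)=1/(2\kappa)$. Then $\PP(\hb=\zero)\to2\bar\Phi(1/s_\kappa)$, and
\[
p\,\widehat\beta_1\ \xrightarrow{d}\ \mathbf 1\{s_\kappa|G_0|<1\}\,\frac{I'(s_\kappa G)}{\E[s_\kappa G\,I'(s_\kappa G)]}.
\]
\item[(c)] Suppose that (A4) holds and $p/\log n\to\infty$, or that (A5) holds and $\liminf p/(\log n\log\log n)>2/b^2$. Then, for any deterministic unit vectors $\bv\in\R^p$,
\[
\Big\|\sqrt{\log(n/p)}\,\hb-\frac{\g}{\sqrt p}\Big\|_2=\op(1),\qquad
\sqrt{p\log(n/p)}\;\bv^\T\hb=\bv^\T\g+\op(1)\xrightarrow{d}\mathcal N(0,1).
\]
\item[(d)] Suppose that (A5) holds, $p\to\infty$ and $\limsup p/(\log n\log\log n)<2/b^2$. Let $J$ be the index that maximizes $|g_j|$. Then
\[
\widehat\beta_J=\frac{\sgn g_J}{b}+\op(1),\qquad\sum_{j\ne J}|\widehat\beta_j|=\op(1).
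\]
\end{enumerate}
\end{theorem}

We turn to distributed inference. For Gaussian pure noise, every minimizer of the population hinge risk has slope $\zero$, so a correct interval should contain $0$.

\begin{theorem}[The MDL estimator on pure noise]\label{thm:mdl}
Let $\bxi_1\sim\mathcal N(\zero,\mathbf I)$, $\bmu=\zero$ and $\lambda=0$, with fair labels. Assume $p/\log n\to\infty$, $n^\nu\le m\le n^{1-\nu}$ and $p\le m^{1-\nu}$ for some $\nu>0$. Let $\bv$ be a deterministic unit vector.
\begin{enumerate}
\item[(a)] Let $1\le q\le(\frac12-\epsilon)\log N$ for a fixed $\epsilon>0$, and let $h_1,\dots,h_q\in[\sqrt{p/n},\sqrt{p/m}]$ be deterministic. Then
\[
\|\be^{(q)}\|_2^{-2}=\log(m/p)+2q+\Op(1),\qquad
\frac{\hb^\T\be^{(q)}}{\|\hb\|_2\|\be^{(q)}\|_2}=\op(1),
\]
and the probability that the interval \eqref{eq:ci} contains $0$ tends to zero.
\item[(b)] If $\tb^{(q-1)}$ and $\tb^{(q)}$ in \eqref{eq:ci} are both replaced by the pooled SVM and $h_q=\sqrt{p/m}$, then the probability that the interval contains $0$ tends to $1-\alpha$.
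\end{enumerate}
\end{theorem}

\begin{remark}[Why a few rounds are not enough]
Part (b) shows that the failure in part (a) is caused by the iteration, since the sandwich formula remains valid at the pooled SVM. Each round divides the gradient by about $e$ instead of squaring it. The gradient starts at $\sqrt{p/m}$, and the pooled score has no effect until the gradient approaches $\sqrt{p/n}$. Until then, the estimator keeps the direction fitted to the noise of the first machine, while its standard error is computed as if it reflected all $n$ points. By contrast, the leading term of the pooled SVM in Theorem \ref{thm:null}(c) depends only on $\g$, which can be computed in one round.
\end{remark}

Finally, we show that a logarithmic rate is unavoidable once zero slope is allowed. In the Gaussian model with fair labels, let $\be^*(\bmu)$ be the slope of the minimizer of $\E(1-\tZ_1^\T\tb)_+$.

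\begin{theorem}[Minimax risk]\label{thm:minimax}
Let $\bxi_1\sim\mathcal N(\zero,\mathbf I)$, with fair labels and $1\le p=o(n)$. Then
\[
\inf_{\check\be}\ \sup_{\|\bmu\|_2\le1}\E\|\check\be-\be^*(\bmu)\|_2=\frac{1+o(1)}{\sqrt{\log(n/p)}},
\]
where the infimum is over all estimators based on the pooled data. Moreover, let $\bv$ be a unit vector and consider any interval that covers $\bv^\T\be^*(\bmu)$ with probability at least $1-\alpha$ for all $\|\bmu\|_2\le1$. Under $\bmu=\zero$, its length is at least $(2-o(1))/\sqrt{\log n}$ with probability at least $1-2\alpha-o(1)$.
\end{theorem}

\section{Examples}\label{sec:ex}

\begin{claim}\label{claim:ex}
The standardized normal, Laplace and logistic laws satisfy (A4) with $C_0=1$.
\end{claim}

\subsection{Gaussian Features}
Here $\K$ is the Euclidean ball of radius $\sqrt{2\ell}$. By Theorem \ref{thm:geo}, the slope vanishes when $|\bar y|\sqrt{2\ell}$ exceeds $\|\bZ\|_2$ by a fixed factor. On the other side of this threshold, \eqref{eq:normal} shows that $\sqrt{2\ell}\,\hb$ is within $C\sqrt\eta$ of $\bZ/\|\bZ\|_2$. For pure noise with equal class sizes and fixed $p$, the vector $\sqrt{\log n}\,\hb$ is thus asymptotically uniform on the unit sphere. For fair labels $s_\kappa=\kappa^{-1/2}$, and
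\[
\PP(\hb=\zero)\to2\bar\Phi(\sqrt\kappa)\qquad\text{when } p/\log n\to\kappa .
\]

\subsection{Laplace Features}
Here $I'(z)=(\sqrt{1+2z^2}-1)/z$ is bounded, so the limit law in Theorem \ref{thm:null}(b) has compact support. For pure noise with equal class sizes and fixed $p$, we have $s\to\infty$ in probability, and Theorem \ref{thm:bahadur} gives
\[
(\log n)\,\widehat\beta_j=2\sqrt2\,\sgn g_j+\op(1).
\]
All the coefficients have the same magnitude, and only their signs are random.

\subsection{Uniform Features}
Here $b=\sqrt3$, and the threshold is $p\sim\frac23\log n\log\log n$. For diverging $p$ below it, the SVM is essentially the rule $\pm X_J/\sqrt3$, built from the feature most correlated with the labels in the sample. Above it, the SVM spreads its weight over all the features, as in the Gaussian case.

\section{Conclusions and Future Works}\label{sec:conc}

When the signal vanishes, the linear SVM is governed by the large deviations of the features, and a level set of the Cram\'er transform takes over the role of the Hessian. This determines the null distribution, and it explains why a few Newton-type rounds cannot reproduce the pooled fit. Our remainders decay only logarithmically, and we have not assessed the accuracy of the limits at practical sample sizes.

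Several questions remain. We have not treated asymmetric or heavy-tailed features, or the critical window between parts (c) and (d) of Theorem \ref{thm:null}. Theorem \ref{thm:mdl} is a lower bound on the number of MDL rounds, and we do not prove that $(\frac12+\epsilon)\log N$ rounds suffice with suitable bandwidths.

\appendix
\section{Proofs for Results}\label{app}

Throughout, $n$ is large, and ``w.h.p.'' means with probability tending to one. We use three published facts.
\begin{enumerate}
\item[(F1)] Marginals and convolutions of log-concave densities are log-concave. A real log-concave variable $W$ with mean zero and variance one has a log-concave tail function and a density bounded by $1$, and $\E e^{c|W|}\le e$ for an absolute constant $c>0$ \citep[Section 5]{lovasz}. In particular, under (A1) and (A3) the $g_j$ have bounded densities and bounded moments of every order.
\item[(F2)] If $\boldsymbol V$ is a log-concave vector and $P$ is a nonzero polynomial of degree at most two, then $\PP\{|P(\boldsymbol V)|\le t\,\E|P(\boldsymbol V)|\}\le C\sqrt t$ for all $t>0$, with $C$ absolute \citep[Theorem 8]{carbery}.
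\item[(F3)] Let $Q_k$ be the empirical measure of $k$ i.i.d.\ points in $\R^p$ with law $Q$, where $p=o(k)$. Then w.h.p.\ $|\sqrt{Q_k(B)}-\sqrt{Q(B)}|\le C\sqrt{p\log(k/p)/k}$ for all open and closed half-spaces $B$. This is the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{boucheron}, combined with Sauer's lemma.
\end{enumerate}
We apply (F3) conditionally on the labels, to the $\Z_i$ in each class and in the whole sample. Under (A2), the bound in (F3) is then at most $C\delta\sqrt\ell$.

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:tail}
Assume (A1) and that $\ell$ is large. Then $\|\be\|_2/\sqrt2\le\sigma(\be)\le C\ell\|\be\|_2$ for all $\be$. Moreover, $W=\be^\T\bxi_1$ satisfies
\begin{align*}
\PP(W\ge z)&\le e^{-z\ell}&&\text{if }\sigma(\be)\le1\text{ and }z>1,\\
\PP(W\ge z)&\ge\tfrac12\ell^{-2}e^{-z\ell}&&\text{if }\sigma(\be)=1\text{ and }0\le z\le1 .
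\end{align*}
\end{lemma}

\begin{proof}
Let $\sigma(\be)\le1<t<z$, and choose $a>0$ with $\Lambda(a\be)+\ell\le at$. Since $\Lambda\ge0$, we have $a\ge\ell/t$. Chernoff's bound gives $\PP(W\ge z)\le e^{-\ell-a(z-t)}\le e^{-z\ell/t}$, and we let $t\downarrow1$. It follows that
\[
\|\be\|_2^2=\E W^2\le1+\int_1^\infty4ze^{-z\ell}dz\le2 .
\]
By homogeneity this is the lower bound on $\sigma$. The upper bound follows from (F1) with $a=c/\|\be\|_2$.

Now let $\sigma(\be)=1$. The function $V(z)=-\log\PP(W\ge z)$ is convex, and $V(0)=\log2$. Put $v=\ell+2\log\ell$, let $z_0$ solve $V(z_0)=v$, and let $k>0$ be a subgradient of $V$ at $z_0$. Since $V(z)\ge v+k(z-z_0)$, the variable $W$ is stochastically dominated by $z_0+(E-v)/k$, where $E$ is standard exponential. For $a=(1-1/v)k$ we obtain
\[
\Lambda(a\be)\le az_0-(v-1)+\log v\le az_0-\ell .
\]
Hence $1=\sigma(\be)\le z_0$, and so $V(1)\le v$. By convexity, $V(z)\le\log2+zv$ on $[0,1]$.
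\end{proof}

The next lemma converts \eqref{eq:normal} into a statement about separate coordinates.

\begin{lemma}\label{lem:gap}
Assume (A1)--(A3). When $\hb\ne\zero$, let $a$ be the first positive rational, in a fixed enumeration, with $\Lambda(a\hb)+\ell\le a(1+\eta)\sigma(\hb)$. Put $\bth=a\hb$ and $\gamma_j=\psi(\theta_j)+I(x_j)-\theta_jx_j\ge0$. Then
\begin{equation}\label{eq:test}
\gamma_j\ge\theta_jw-I(x_j+w)+I(x_j)\qquad\text{for all }w\in\R .
\end{equation}
If \eqref{eq:normal} holds, then also
\begin{equation}\label{eq:gap}
\sum_{j=1}^p\gamma_j\le C\eta\,\x^\T\bth,\qquad\hb=\{1+O(\eta)\}\frac{\bth}{\x^\T\bth}.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:test} restates $\psi(\theta_j)\ge\theta_j(x_j+w)-I(x_j+w)$. Since $\sum_jI(x_j)=\Lambda^*(\x)\le\ell$,
\[
\sum_j\gamma_j\le\Lambda(\bth)+\ell-\x^\T\bth\le a\{(1+\eta)\sigma(\hb)-\x^\T\hb\}\le C\eta a .
\]
Both parts of \eqref{eq:gap} now follow from $\x^\T\bth=a\{1+O(\eta)\}$.
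\end{proof}

The last lemma concerns the setting of Theorem \ref{thm:mdl}, where $\delta=\sqrt{p/n}$. Put $L=\log n$. For $\tb$ with $\be\ne\zero$, define
\[
t=\|\be\|_2,\quad\bu=\frac\be t,\quad a_\pm=\frac{1\mp\beta_0}{t},\quad
\phi_\pm=\phi(a_\pm),\quad\bar\Phi_\pm=\bar\Phi(a_\pm),\quad
\Delta=\frac{a_+^2-a_-^2}2=\log\frac{\phi_-}{\phi_+}.
\]
Then $t=2/(a_++a_-)$, and $e_i=t(a_\pm-\bu^\T\bxi_i)$ when $y_i=\pm1$. Let $\bb_\pm=(\pm1,a_\pm\bu)$, and let $\mathbf P$ be the orthogonal projection onto $\{(0,\boldsymbol w):\boldsymbol w\perp\bu\}$. Conditioning on $y_1$ and $\bu^\T\bxi_1$ shows that the population risk has gradient and Hessian
\begin{equation}\label{eq:SD}
\bS=\tfrac12\big(\bar\Phi_+-\bar\Phi_-,\ (\phi_++\phi_-)\bu\big),\qquad
\D=\frac1{2t}\sum_\pm\phi_\pm(\bb_\pm\bb_\pm^\T+\mathbf P).
\end{equation}
Let $\mathcal B$ be the set of $\tb$ with $\frac\nu2\sqrt L\le a_\pm\le2\sqrt L$ and $|\Delta|\le1$. On $\mathcal B$ we have $t\asymp L^{-1/2}$ and $|\beta_0|<1$. The matrix with rows $(1,a_+)$ and $(-1,a_-)$ has a bounded inverse there, so
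\begin{equation}\label{eq:inv}
\|\bS\|_2\le C\phi_+,\qquad\|\D^{-1}\|\le Ct/\phi_+ .
\end{equation}

\begin{lemma}\label{lem:unif}
In the setting of Theorem \ref{thm:mdl}, let $h\in[\delta,\sqrt{p/m}]$. With probability $1-O(1/n)$, for all $\tb\in\mathcal B$,
\[
\|\bU_{n,h}+\bS\|_2\le L^C(h\phi_++\delta),\qquad
\|\D_{n,h}-\D\|\le L^C\big(h\phi_++\delta\sqrt{\phi_+/h}+\delta^2/h\big).
\]
\end{lemma}

\begin{proof}
Fix $\tb\in\mathcal B$ and a unit vector $\boldsymbol w\in\R^{p+1}$. Given $y_1=\pm1$, the window $|e_1|\le h$ is the event $|\bu^\T\bxi_1-a_\pm|\le h/t$. Since $hL\to0$, it has probability at most $Ch\phi_+\sqrt L$. Conditionally on it, $\boldsymbol w^\T\tZ_1$ has sub-Gaussian norm $O(\sqrt L)$.

We have $-\bS=\E[\tZ_1\mathbf 1\{e_1\ge0\}]$. The weight in $\bU_{n,h}$ is bounded and equals $\mathbf 1\{e_1\ge0\}$ outside the window, so $\|\E\bU_{n,h}+\bS\|_2\le CLh\phi_+$. Next, $\E\D_{n,h}=\int_{-1}^1H'(z)\D_z\,dz$, where $\D_z$ is the matrix in \eqref{eq:SD} with $a_\pm$ replaced by $a_\pm-hz/t$ and $t$ unchanged. Since $\int H'=1$, this gives $\|\E\D_{n,h}-\D\|\le L^Ch\phi_+$.

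The summands of $\boldsymbol w^\T\bU_{n,h}$ have bounded sub-Gaussian norm. The summands of $\boldsymbol w^\T\D_{n,h}\boldsymbol w$ have $k$-th absolute moment at most $k!\,(CL/h)^kh\phi_+\sqrt L$. Fix any constant $A$. By the Hoeffding and Bernstein inequalities, outside an event of probability $4e^{-ApL}$ the two averages deviate from their means by at most $L^C\delta$ and $L^C(\delta\sqrt{\phi_+/h}+\delta^2/h)$, respectively.

With $A$ large, take a union bound over a $1/4$-net of vectors $\boldsymbol w$ and an $n^{-10}$-net of $\mathcal B$. The event $\max_i\|\tZ_i\|_2\le n$ has probability $1-O(1/n)$. On it, $\bU_{n,h}$, $\D_{n,h}$ and their means are $Cn^4$-Lipschitz in $\tb$. Also $\phi_+$ changes by a factor $1+o(1)$ between a point and its nearest net point. The bounds therefore extend to all of $\mathcal B$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition \ref{prop:wall}]
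(a) The vector $\bZ$ is log-concave and $\E\|\bZ\|_2^2=\delta^2$. By Markov's inequality and (F2), w.h.p.\ $\delta\ell^{-1/2}\le\|\bZ\|_2\le\delta\ell^{1/2}$. By Lemma \ref{lem:tail} and duality, $\|\bZ\|_2/(C\ell)\le\rho\le\sqrt2\|\bZ\|_2$.

(b) If $\sigma(\be)\le1$, then $|\bmu^\T\be|\le2\delta$. Note that $e^{-\eta\ell}=\ell^{-7}$ and $\delta\ell\to0$. For $\sigma(\be)\le1-\eta$, Lemma \ref{lem:tail} gives
\[
\PP(\Z_1^\T\be>1)\le e^{-\ell(1-2\delta)/(1-\eta)}\le2\delta\ell^{-7}.
\]
By (F3), w.h.p.\ each of the sets $S_{\be}=\{i:\Z_i^\T\be>1\}$ has at most $k=\lceil n\delta\ell^{-6}\rceil$ elements. We have $k\ge p$ because $n\delta^2\ge p$.

There are at most $(en/k)^k\le e^{2k\ell}$ sets $S$ with $|S|\le k$. For each of them and each unit vector $\bu$, (F1) gives $\PP(\sum_{i\in S}\bu^\T\bxi_i\ge z)\le e^{k-cz}$. A union bound over $S$ and over a $1/2$-net of the sphere of size at most $5^p$ yields $\max_{|S|\le k}\|\sum_{i\in S}\bxi_i\|_2\le Ck\ell$ w.h.p. Therefore
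\[
T_n(0,\be)\le\frac1n\sum_{i\in S_{\be}}\bxi_i^\T\be\le\frac{Ck\ell}n\le\delta\ell^{-4}.
\]

(c) The case $\be=\zero$ is trivial, so we may take $\sigma(\be)=1$. By Lemma \ref{lem:tail} with $z=1-\eta+2\delta$, we have $\PP(\Z_1^\T\be\ge1-\eta)\ge\delta\ell^5/3$. By (F3), w.h.p.\ every such half-space contains a fraction at least $\delta\ell^5/7$ of each class. Each class has at least $c_0n$ members, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
We work on the event of Proposition \ref{prop:wall}.

(i) By symmetry, let $\bar y>0$. Let $\pi_\pm$ be the class proportions in the sample, so that $\bar y=\pi_+-\pi_-$. Since $T_n(1,\zero)=0$, \eqref{eq:F} gives
\[
F(1+d,\be)-F(1,\zero)\ge\Gamma:=-\bar yd-\bZ^\T\be+\frac1n\sum_{i:y_i=1}(d+\Z_i^\T\be)_+ .
\]
Among vectors with zero slope, $(1,\zero)$ is the unique minimizer. It therefore suffices to show that $\Gamma>0$ whenever $\be\ne\zero$. By homogeneity we may take $\sigma(\be)=1$.

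If $\bar y\le\delta\ell^4$, then Proposition \ref{prop:wall}(c) gives
\[
\Gamma\ge-\bar yd-\rho+\bar y(d+1-\eta)_+\ge(1-\eta)\bar y-\rho>0 .
\]
Suppose instead that $\bar y>\delta\ell^4$. By (F1) and (F3), w.h.p.\ each half-space $\{\bu^\T\bxi\ge1/4\}$ with $\|\bu\|_2=1$ contains at least a fifth of the positive class. Using $\bu=\pm\be/\|\be\|_2$, we see that the average of $|d+\Z_i^\T\be|$ over this class is at least $\|\be\|_2/10$. Let $\bZ_+$ be the mean of $\Z_i$ over this class. The inequality $\pi_+z_+\ge\bar yz+\min(\bar y,\pi_-)|z|$, valid for all real $z$, yields
\[
\Gamma\ge(\bar y\bZ_+-\bZ)^\T\be+\delta\ell^4\|\be\|_2/10 .
\]
This is positive for all $\be\ne\zero$ w.h.p., because $\|\bZ_+\|_2+\|\bZ\|_2=\Op(\delta)$.

(ii) Choose $\be^\circ$ with $\sigma(\be^\circ)=1$ and $\bZ^\T\be^\circ=\rho$. By parts (a) and (b) of the proposition and $\|\be^\circ\|_2^2\le2$,
\[
F(0,(1-\eta)\be^\circ)\le-(1-\eta)\rho+\delta\ell^{-4}+\lambda\le-(1-2\eta)\rho .
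\]
For a minimizer, put $R=|\widehat\beta_0|+(1-\eta)\sigma(\hb)$. Part (c), applied to a class on which $y_i\widehat\beta_0=|\widehat\beta_0|$, gives $T_n\ge\delta\ell^4(R-1)_+\ge\rho\ell^3(R-1)_+$. Hence
\begin{align*}
1-2\eta\le-\frac{\min F}\rho&\le(1-\epsilon)|\widehat\beta_0|+\sigma(\hb)-\ell^3(R-1)_+\\
&\le1+2\eta-\epsilon|\widehat\beta_0|-(\ell^3-2)(R-1)_+ ,
\end{align*}
where we used $|\widehat\beta_0|+\sigma(\hb)\le R/(1-\eta)$. It follows that $|\min F+\rho|\le2\eta\rho$, $|\widehat\beta_0|\le4\eta/\epsilon$ and $\sigma(\hb)\le1+C\eta$. Finally, $\bZ^\T\hb\ge-\min F-|\bar y\widehat\beta_0|\ge(1-C\eta)\rho$, and $\x^\T\hb\le\sigma(\hb)$ because $\x\in\K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bahadur}]
Put $k=C_0+1$. By (A4), $(zI'(z))'\le kI'(z)$ for $z>0$. Hence, for all $z$ and all $t\ge1$,
\begin{equation}\label{eq:doubling}
I(z)\le zI'(z)\le kI(z),\qquad I(tz)\le t^kI(z),\qquad z^2I''(z)\le C_0kI(z).
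\end{equation}
By Taylor's theorem, $I((1+u)z)\le I(z)+uzI'(z)+Cu^2I(z)$ for $|u|\le1/2$. Taking $w=\pm\sqrt\eta\,x_j$ in \eqref{eq:test} gives
\begin{equation}\label{eq:coord}
|x_j\theta_j-x_jI'(x_j)|\le\gamma_j/\sqrt\eta+C\sqrt\eta\,I(x_j).
\end{equation}
Let $M=\sum_ix_iI'(x_i)$, which lies in $[\ell,k\ell]$. By Theorem \ref{thm:geo}, we may assume \eqref{eq:normal}. Summing \eqref{eq:coord} and using \eqref{eq:gap}, we get $|\x^\T\bth-M|\le C\sqrt\eta(\x^\T\bth+\ell)$. Thus
\begin{equation}\label{eq:M}
\x^\T\bth=\{1+O(\sqrt\eta)\}M,\qquad\sum_i\gamma_i\le C\eta\ell .
\end{equation}

The law of the data and the event $E=\{\hb\ne\zero,\ \sum_i\gamma_i\le C\eta\ell\}$ are invariant under permutations of the features, and such a permutation permutes the $\gamma_i$. Therefore $\E[\gamma_j\mathbf 1_E]\le C\eta\ell/p$. By \eqref{eq:doubling} and (F1),
\[
\frac\ell p=\frac1p\sum_{i=1}^pI(x_i)\le I(x_j)\,\frac1p\sum_{i=1}^p\max\Big(1,\frac{|g_i|}{|g_j|}\Big)^k=\Op(1)\,I(x_j).
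\]
So $\gamma_j=\Op(\eta)I(x_j)$ on $E$. Dividing \eqref{eq:coord} by $x_jI'(x_j)\ge I(x_j)$ gives $\theta_j=I'(x_j)\{1+\Op(\sqrt\eta)\}$. The theorem now follows from \eqref{eq:gap} and \eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Put $g_0=\sqrt n\,\bar y$, so that $|\bar y|/\rho=s|g_0|$. The variables $g_0,g_1,\dots,g_p$ are independent, and each is asymptotically standard normal.

\emph{Parts (a) and (b).} Here $2\ell\sim\log n$. The function $\bar I(t)=p^{-1}\sum_jI(tg_j)$ is increasing, and $\bar I(s)=\ell/p$. By \eqref{eq:doubling}, $I$ grows polynomially. Hence $\bar I(t)=\Op(1)$ for each fixed $t$, and $\bar I(t)\to\E I(tG)$ in probability if $p\to\infty$.

In case (a), $\ell/p\to\infty$. So $s\to\infty$ in probability, and Theorem \ref{thm:geo}(i) applies w.h.p. In case (b), $s\to s_\kappa$ in probability, because $t\mapsto\E I(tG)$ is continuous and strictly increasing from $0$ to $\infty$. Since $zI'(z)$ increases with $|z|$, the same argument gives $M/p\to\E[s_\kappa GI'(s_\kappa G)]$ in probability. The event $1-\epsilon<s|g_0|<1+\epsilon$ has limiting probability $O(\epsilon)$. Apply Theorems \ref{thm:geo} and \ref{thm:bahadur} off this event, and let $\epsilon\downarrow0$.

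\emph{Part (c).} Put $s_0=\sqrt{2\ell/p}$, which tends to zero. Chernoff's bound $\PP(|g_j|\ge z)\le2e^{-nI(z/\sqrt n)}$ shows that $\|\g\|_\infty^2\le\{2+\op(1)\}\log p$. Therefore
\[
s_0^2\|\g\|_\infty^2\le\{4+\op(1)\}\,\frac{\ell\log p}{p}.
\]
The function $(\log p)/p$ decreases for $p\ge3$. Under (A4) we have $p\ge\ell$, so the right side is at most $\{4+\op(1)\}\log\ell$. Under (A5) we have $p\ge\kappa\log n\log\log n$ for some $\kappa>2/b^2$, so it is at most $2/\kappa+\op(1)$. In either case there is a constant $c_1>0$ such that w.h.p.
\[
(1+c_1)s_0\|\g\|_\infty+c_1\le B,
\]
where $B=3\sqrt{\log\ell}$ under (A4), and $B<b$ is a constant under (A5). On $[-B,B]$ we have
\begin{equation}\label{eq:I2}
|I''(z)-1|\le C(z^2+|z|^k)
\end{equation}
for a constant $k\ge2$. This follows from the smoothness and symmetry of $I$, together with \eqref{eq:doubling} under (A4).

Integrating \eqref{eq:I2} twice gives, for each fixed $t\in(0,1+c_1]$,
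\[
\sum_jI(ts_0g_j)=\tfrac12t^2s_0^2\|\g\|_2^2+\Op(ps_0^4)=\{t^2+\op(1)\}\ell .
\]
Hence $s/s_0\to1$ in probability. In particular $s|g_0|=\op(1)$, so \eqref{eq:normal} holds w.h.p. Moreover,
\[
\|\x\|_2^2=\{2+\op(1)\}\ell,\qquad\|\nabla\Lambda^*(\x)-\x\|_2^2=\Op(ps_0^6)=\op(\ell).
\]
Let $\br=\bth-\nabla\Lambda^*(\x)$. If $\br\ne\zero$, take $w=c_1r_j/\|\br\|_2$ in \eqref{eq:test} and sum over $j$. By \eqref{eq:I2} and \eqref{eq:gap}, w.h.p.
\[
c_1\|\br\|_2-C(1+B^k)\le\sum_j\gamma_j\le C\eta\big(\sqrt\ell\,\|\br\|_2+\ell\big).
\]
Since $\eta\sqrt\ell\to0$, we get $\|\br\|_2\le C(\log\ell+B^k)=o(\sqrt\ell)$. Thus $\|\bth-\x\|_2=\op(\sqrt\ell)$, and \eqref{eq:gap} gives $\|\hb-\x/(2\ell)\|_2=\op(\ell^{-1/2})$. As $\x=\{1+\op(1)\}s_0\g$, this is the first assertion.

The vector $\boldsymbol R=\sqrt{2\ell p}\,\hb-\g$ therefore has norm $\op(\sqrt p)$. Its law is invariant under permutations and sign changes of the coordinates, so $\E[(\bv^\T\boldsymbol R)^2\mathbf 1\{\|\boldsymbol R\|_2\le t\sqrt p\}]\le t^2$ for every $t>0$. Hence $\bv^\T\boldsymbol R=\op(1)$. Finally, $\bv^\T\g$ is asymptotically standard normal by (F1) and Lyapunov's theorem.

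\emph{Part (d).} Here $2\ell\sim\log n$ and $p=O(\ell\log\ell)$. The $L^1$ Berry--Esseen bound \citep{goldstein} couples the $g_j$ with i.i.d.\ standard normal variables $G_j$ so that $\E|g_j-G_j|\le\E|\xi|^3/\sqrt n$. The total coupling error is $\Op(p/\sqrt n)$, so the usual facts on Gaussian extremes apply to $\g$. Namely, $\|\g\|_\infty^2=\{2+\op(1)\}\log p$, and $\sqrt{2\log p}$ times the gap between the two largest $|g_j|$ converges to a standard exponential law. Since $\K\subset[-b,b]^p$, we have $s\le b/\|\g\|_\infty=\op(1)$. Thus \eqref{eq:normal} holds w.h.p.

Let $\x^\circ=b\g/\|\g\|_\infty$ and $\zeta=\ell^{-1/2}$. Since $\zeta\log p\to0$, w.h.p.\ $|x_j^\circ|\le b-2\zeta$ for all $j\ne J$. Define $\x'$ by
\[
x_J'=(1-1/\ell)x_J^\circ,\qquad x_j'=x_j^\circ+\zeta\sgn\widehat\beta_j\quad(j\ne J).
\]
We claim that $\x'\in\K$ w.h.p. By Chernoff's bound and (A5), $I(x_j')\le-\log\PP(\xi\ge|x_j'|)\le C\log\ell$ for every $j$. Fix a small $\tau>0$. W.h.p., an index with $|x_j'|>\tau$ has $|g_j|\ge\tau\sqrt{\log p}/(2b)$. There are $\Op(p^{1-c_\tau})$ such indices for some $c_\tau>0$, so they contribute $\op(\ell)$ to $\Lambda^*(\x')$. The other indices contribute at most $(1+C\tau^2)\|\x'\|_2^2/2$. Now $\|\x'\|_2\le\|\x^\circ\|_2+\zeta\sqrt p$ and $\zeta\sqrt p=o(\sqrt\ell)$. The hypothesis on $p$ gives a constant $c>0$ such that w.h.p.
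\[
\|\x^\circ\|_2^2=\{1+\op(1)\}\frac{b^2p}{2\log p}\le2(1-c)\ell .
\]
Choosing $\tau$ small proves the claim.

Since $\x'\in\K$ and $\|\hb\|_2\le2$,
\[
1+C\eta\ge\sigma(\hb)\ge\hb^\T\x'\ge\hb^\T\x^\circ+\zeta\sum_{j\ne J}|\widehat\beta_j|-\frac{2b}{\ell}.
\]
On the other hand, $\x^\circ$ is a multiple of $\x$ by a factor of at least one, so $\hb^\T\x^\circ\ge1-C\eta$. Hence $\sum_{j\ne J}|\widehat\beta_j|\le C\eta\sqrt\ell\to0$ and $\hb^\T\x^\circ=1+O(\eta)$. It follows that $\widehat\beta_Jx_J^\circ=1+\op(1)$, where $x_J^\circ=b\sgn g_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mdl}]
\emph{Step 1: the position of the SVM.} We show that the pooled SVM satisfies
\begin{equation}\label{eq:pos}
\phi_\pm=\{1+\op(1)\}\delta .
\end{equation}
We have $\rho=\|\bZ\|_2/\sqrt{2\ell}=\{1+\op(1)\}\delta/\sqrt{2\ell}$ and $\bar y=\op(\rho)$. By Theorems \ref{thm:geo}(ii) and \ref{thm:null}(c), $a_\pm=\{1+\op(1)\}\sqrt{2\ell}$. The optimality condition for \eqref{eq:F} provides weights $w_i\in[0,1]$, equal to $1$ if $e_i<0$ and to $0$ if $e_i>0$, such that
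\[
\frac1n\sum_iw_i\tZ_i=(\bar y,\bZ).
\]
The first coordinate reads $n^{-1}\sum_iw_iy_i=\op(\rho)$. Taking the inner product with $(\widehat\beta_0,\hb)$ gives $n^{-1}\sum_iw_i=-\min F=\{1+\op(1)\}\rho$. So the average of $w_i$ over each class is $\{1+\op(1)\}\rho$. This average lies between the empirical masses of an open half-space and its closure, and both have probability $\bar\Phi_\pm$. Since $\delta^2\ell=\op(\rho)$, (F3) gives $\bar\Phi_\pm=\{1+\op(1)\}\rho$. Mills' ratio now yields \eqref{eq:pos}.

The same argument applies to the first batch. Thus w.h.p.\ $\tb^{(0)}\in\mathcal B$, with $a_+^2=\log(m/p)+O(1)$ and $\Delta=\op(1)$.

\emph{Step 2: an exact Newton step.} Let $\tb\in\mathcal B$, and put
\[
\omega=\frac{\sum_\pm(\phi_\pm-a_\pm\bar\Phi_\pm)}{a_++a_-},\qquad r_\pm=\frac{\bar\Phi_\pm+\omega}{\phi_\pm}.
\]
Then $2\bS=\sum_\pm\phi_\pm r_\pm\bb_\pm$. By \eqref{eq:SD}, $\D^{-1}\bS=(d_0,d_1\bu)$, where $\pm d_0+a_\pm d_1=tr_\pm$. The expansion $a\bar\Phi(a)/\phi(a)=1-a^{-2}+O(a^{-4})$ gives $\omega=O(\phi_+L^{-3/2})$ and
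\[
a_\pm r_\pm=1-a_\pm^{-2}+\frac{a_\pm\omega}{\phi_\pm}+O(L^{-2})=1+O(L^{-1}).
\]
In particular $d_1/t=(r_++r_-)/(a_++a_-)=O(L^{-1})$. So the point $\tb-\D^{-1}\bS$ has the same direction $\bu$, and its parameters are
\[
a_\pm'=\frac{ta_\pm\pm d_0}{t-d_1}=a_\pm+\chi r_\pm,\qquad\chi=\frac t{t-d_1}=1+O(L^{-1}).
\]
Since $a_+/a_-=1+O(L^{-1})$ and $\phi_-/\phi_+=e^\Delta$, we have $a_+r_+-a_-r_-=O(|\Delta|/L+L^{-2})$ and $r_+^2-r_-^2=O(L^{-2})$. Therefore
\begin{equation}\label{eq:rec}
(a_\pm')^2=a_\pm^2+2+O(L^{-1}),\qquad|\Delta'|\le(1+C/L)|\Delta|+CL^{-2}.
\end{equation}

\emph{Step 3: the MDL iterates.} As $q\le L$, w.h.p.\ Lemma \ref{lem:unif} holds for all of $h_1,\dots,h_q$. Suppose $\tb\in\mathcal B$ and $\phi_+\ge\delta N^{\epsilon/2}$. Since $\delta\le h_k\le n^{-\nu^2/2}$ and $N\ge n^\nu$, both bounds of the lemma are at most $n^{-c}\phi_+$. By \eqref{eq:inv}, the update \eqref{eq:mdl} from $\tb$ is within $O(n^{-c})$ of the exact Newton step. It therefore also satisfies \eqref{eq:rec}, and it moves $\bu$ by $O(n^{-c}\sqrt L)$.

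We now argue by induction from Step 1, using $(1+C/L)^q\le e^C$. W.h.p., uniformly over $k\le q$, the iterate $\tb^{(k)}$ satisfies
\[
a_\pm^2=\log(m/p)+2k+O(1),\qquad\Delta=\op(1),\qquad\phi_+\asymp\delta\sqrt Ne^{-k}\ge\delta N^\epsilon .
\]
These bounds keep it in $\mathcal B$ with $\phi_+\ge\delta N^{\epsilon/2}$, which closes the induction. The formula for $\|\be^{(q)}\|_2^{-2}=(a_++a_-)^2/4$ follows.

The direction of $\be^{(q)}$ is within $\op(1)$ of that of $\be^{(0)}$. Let $\g'$ be the analogue of $\g$ for the first batch. By Theorem \ref{thm:null}(c), the directions of $\be^{(0)}$ and $\hb$ are within $\op(1)$ of $\g'/\sqrt p$ and $\g/\sqrt p$. The inner product $\g^\T\g'/p$ has mean $N^{-1/2}$ and variance $O(1/p)$, which proves the asymptotic orthogonality.

W.h.p.\ $\|\widehat\bG\|\le\|n^{-1}\sum_i\tZ_i\tZ_i^\T\|\le2$ and $\|\widehat\D^{-1}\|\le C/(\delta N^\epsilon\sqrt L)$. The half-width of \eqref{eq:ci} is then at most $CN^{-\epsilon}/\sqrt{pL}$. By rotational equivariance, the direction $\bu$ of $\be^{(q)}$ is uniform on the sphere, so $\sqrt p\,\bv^\T\bu$ is asymptotically standard normal. The center of the interval has absolute value at least $c|\bv^\T\bu|/\sqrt L$, which exceeds the half-width w.h.p. This proves (a).

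\emph{Step 4: the pooled interval.} By Step 1, the pooled SVM lies in $\mathcal B$ w.h.p. With $h=\sqrt{p/m}=\delta\sqrt N$, Lemma \ref{lem:unif} and \eqref{eq:pos} give $\|\widehat\D-\D\|=\op(\delta)$.

Step 1 also shows that w.h.p.\ at most $k=\lceil n\delta\rceil$ indices have $e_i<0$. The union bound in the proof of Proposition \ref{prop:wall}(b), applied to the sub-exponential variables $(\boldsymbol w^\T\tZ_i)^2$, gives $\max_{|S|\le k}\|\sum_{i\in S}\tZ_i\tZ_i^\T\|\le Ck\ell=o(n)$ w.h.p. Since $p=o(n)$, it follows that $\|\widehat\bG-\mathbf I\|=\op(1)$.

By \eqref{eq:SD} and \eqref{eq:inv},
\[
\D^{-1}\tilde\bv=\frac{2t}{\phi_++\phi_-}\mathbf P\tilde\bv+O\Big(\frac{t|\bv^\T\bu|}{\phi_+}\Big).
\]
Here $\bu$ is again uniform on the sphere, so $\bv^\T\bu=\op(1)$. Hence the half-width is $\{1+\op(1)\}z_{\alpha/2}t/\sqrt p$, while the center is $t\,\bv^\T\bu$. This proves (b).
\end{proof}

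\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Put $\delta_0=\sqrt{p/n}$ and $\ell_0=\log(1/\delta_0)$. We use Claim \ref{claim:pop} below.

\emph{Upper bound.} Let $\check\be=\be^*(\bZ)$ if $\delta_0\ell_0^2<\|\bZ\|_2\le2$, and $\check\be=\zero$ otherwise. The loss is bounded, and the event $\|\bZ-\bmu\|_2>\delta_0\ell_0$ has probability at most $\ell_0^{-2}$. Off this event there are two cases. If $\|\bZ\|_2>\delta_0\ell_0^2$, the Jacobian bound along the segment from $\bmu$ to $\bZ$ shows that the loss is at most $C/\ell_0$. Otherwise $\|\bmu\|_2\le2\delta_0\ell_0^2$, and the loss is $\|\be^*(\bmu)\|_2\le\{1+o(1)\}/\sqrt{2\ell_0}$.

\emph{Lower bound.} Let $\bmu=\bom/(\ell_0\sqrt n)$, where $\bom$ is uniform on $\{-1,1\}^p$. Then $\be^*(\bmu)=\tau\bom/\sqrt p$ with $\tau=\{1+o(1)\}/\sqrt{2\ell_0}$. Projecting $\check\be$ onto the ball of radius $\tau$ does not increase the loss, so assume $\|\check\be\|_2\le\tau$. The posterior mean of $\omega_j$ is $\tanh(g_j/\ell_0)$, and $\E g_j^2\le2$. Therefore
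\[
\E\|\check\be-\be^*(\bmu)\|_2\ge\tau-\frac{\E[\check\be^\T\bom]}{\sqrt p}
\ge\tau-\frac{\tau}{\sqrt p}\,\E\big\|\E[\bom\mid\text{data}]\big\|_2\ge\tau\Big(1-\frac{\sqrt2}{\ell_0}\Big).
\]

\emph{Intervals.} Let $\bmu_\pm=\pm\bv/(\sqrt n\log n)$. The law of the data under $\bmu_\pm$ is within $o(1)$ of the null law in total variation, and $\bv^\T\be^*(\bmu_\pm)=\pm\{1+o(1)\}/\sqrt{\log n}$. Under the null, the interval therefore contains both of these numbers with probability at least $1-2\alpha-o(1)$.
\end{proof}

\subsection{Proof of Auxiliary Results}

The formula in the next claim is that of Claim 5.1 in \citet{wang}, after rescaling.

\begin{claim}\label{claim:pop}
In the Gaussian model with fair labels, $\be^*(\zero)=\zero$. For $r=\|\bmu\|_2>0$, we have $\be^*(\bmu)=\bmu/\{rA(r)\}$, where $A(r)=r+z$ and $z$ solves $\phi(z)/\Phi(z)=r$. As $r\downarrow0$, $A(r)\sim\sqrt{2\log(1/r)}$. For $0<r\le2$, the map $\be^*$ is bounded and its Jacobian has norm at most $C/r$.
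\end{claim}

\begin{proof}
At $\bmu=\zero$ the risk is $1+\E(\tZ_1^\T\tb-1)_+$. It equals $1$ at the origin and exceeds $1$ whenever $\be\ne\zero$.

For $r>0$ we have $A(r)=\E[z-G\mid G\le z]>0$. At $(0,\bmu/\{rA(r)\})$, the gradient of the risk vanishes by symmetry in the intercept and in the directions orthogonal to $\bmu$. Along $\bmu$ it equals $-\E[(r+G)\mathbf 1\{G\le z\}]=\phi(z)-r\Phi(z)=0$. The risk is convex and its Hessian at this point is positive definite, so the minimizer is unique.

As $r\downarrow0$, we have $z\to\infty$ and $\phi(z)\sim r$, which gives the asymptotics of $A$. By continuity, $A\ge c$ on $(0,2]$. Differentiating the equation for $z$ gives $rA'(r)=r-1/A(r)$, which is bounded on $(0,2]$. The eigenvalues of the Jacobian are $1/(rA)$ and $-A'/A^2$, and both are $O(1/r)$.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:ex}]
If $z=\psi'(\theta)$, then $I'(z)=\theta$ and $I''(z)=1/\psi''(\theta)$. So (A4) with $C_0=1$ states that $\psi'(\theta)\le\theta\psi''(\theta)$ for $\theta>0$ in the domain of $\psi$. This holds whenever $\psi$ is an even power series with nonnegative coefficients on its domain. Up to scaling, the three functions are $\theta^2/2$, $-\log(1-\theta^2)$ and $-\sum_{k\ge1}\log(1-\theta^2/k^2)$, and each has this property.
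\end{proof}

\end{document}
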